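\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\wid}{\mathrm{wid}}

\title{Combinatorial Bandits with Censored Consumption of Resources:\\
Optimal Regret for Nonstochastic Submodular Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a combinatorial bandit problem with censored runs. In each of $T$ rounds, the learner launches at most $k$ out of $n$ arm/resource-limit pairs and sees only the joint payoff of the runs that finish. The payoffs are arbitrary monotone submodular functions, fixed in advance by an adversary. We give a polynomial-time learner with $(1-1/e)$-regret $\tilde O(\sqrt{nkT})$ whenever $n\ge k^C$, for an absolute constant $C$. We also prove a matching lower bound for $nk\le T\le nk^3$. In this range, the two results determine the minimax regret of nonstochastic submodular bandits up to logarithmic factors. The learner examines only a small random part of the arms precisely. The few optimal arms it finds improve the greedy guarantee enough to pay for those it misses.
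\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit} (MAB) problem, a learner acts repeatedly and sees only the outcome of its own action. Bengs and H\"ullermeier \cite{BH} added resources to this model: the learner also sets a limit, and a run that exceeds the limit yields no reward. Their motivation was algorithm selection, and the first extension they proposed was to let the learner choose several arms per round.

In algorithm selection, such a choice is a \emph{portfolio}. Solvers tend to succeed on the same instances, so the value of a portfolio is submodular rather than additive. Streeter and Golovin \cite{SG} introduced the nonstochastic bandit problem for such payoffs and proved $(1-1/e)$-regret $\tilde O(kn^{1/3}T^{2/3})$. Pasteris et al.\ \cite{PRVC} obtained $\tilde O(\sqrt{nkT})$ for the subclass of sum-max functions. They asked whether such a bound holds for all monotone submodular functions, and whether $\Omega(\sqrt{nkT})$ is necessary. Nikolaou and Terzi \cite{NT} recently achieved a $\sqrt T$ dependence on the horizon for the general class. To our knowledge, the optimal joint dependence on $n$, $k$ and $T$ has remained open.

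We show that $\tilde O(\sqrt{nkT})$ is attainable for every sequence of monotone submodular functions if $n\ge k^C$, and that this rate is optimal for $nk\le T\le nk^3$. The obstacle is that informative sets can be much smaller than good ones, so an exploration round costs a constant. The usual analysis needs $nk/\varepsilon^2$ such rounds for accuracy $\varepsilon$, which leads to regret $(nk)^{1/3}T^{2/3}$. Our learner pays only about $nk/\varepsilon$ for exploration. It examines a random $\varepsilon$-fraction of the items at accuracy $\varepsilon$, and uses the fact that holding an $\varepsilon$-fraction of the optimal set improves the greedy guarantee by order $\varepsilon$. Most of the work goes into keeping this sample representative while both the payoffs and the learner's own choices change.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:upper} presents the learner and its guarantee, and Section~\ref{sec:lower} the lower bound. Related work follows in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}. All proofs are in the supplementary material.

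\section{The Bandit Problem}\label{sec:problem}

\paragraph{Learning process.} There are $T$ rounds, and $T$ is known. An oblivious adversary fixes all outcomes before the first round. No stochastic assumption is made.

\paragraph{Arms.} An \emph{item} is a pair $(a,\tau)$ of an arm and a resource limit from a finite set. We identify the items with $[n]$. In round $t$, arm $a$ has reward $R_{a,t}$ and consumption $C_{a,t}$. The item $(a,\tau)$ \emph{finishes} if $C_{a,t}\le\tau$ and is censored otherwise.

\paragraph{Learner and feedback.} The learner chooses $S_t\subseteq[n]$ with $|S_t|\le k$. It receives $f_t(S_t)$ and observes nothing else, where
\[
f_t(S)=u_t(\{i\in S: i\text{ finishes in round }t\}).
\]
Here $u_t:2^{[n]}\to[0,1]$ is monotone and submodular with $u_t(\emptyset)=0$. Then $f_t$ has the same properties, and every function with these properties can occur.

\begin{example}
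Let $c(\tau)$ be the cost of reserving $\tau$ units of time, and let a finished run be worth $(R_{a,t}-c(\tau))^+\le1$. A service that delivers its best result earns the maximum of these values. A service that is paid for every result, up to the customer's budget, earns a capped sum. Both payoffs are covered.
\end{example}

\paragraph{Quality of a learner.} A constant ratio above $\alpha=1-1/e$ cannot be guaranteed with polynomially many evaluations \cite{NW}. We therefore use the $\alpha$-regret
\[
\mathcal R_T=\alpha\max_{|A|\le k}\sum_{t=1}^Tf_t(A)-\E\sum_{t=1}^Tf_t(S_t).
\]
Throughout, $\rho=1-1/k$, $L=\lceil\log^2n\rceil$ and $z^\pm=\max\{\pm z,0\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and $\|\cdot\|$ is the $\ell_1$ norm. We write \emph{w.h.p.}\ for ``with probability $1-e^{-\Omega(L)}$''.

\section{Upper Bound on the Regret}\label{sec:upper}

\subsection{Reduction to Exponential Weights}

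We begin with a subroutine, \texttt{Basic}, which adds $K\le k$ items to a random set $Z_t$ whose law is determined by the past. It has a test rate $\gamma$ and a parameter $\kappa\le1/2$. It keeps a weight for each item, initially $1$, and mixes the normalized weights with a share $\kappa$ of the uniform distribution to obtain $p_t$. Its \emph{proposal} is $Z_t$ together with $K$ independent draws from $p_t$.

With probability $\gamma$, it runs a test. It picks $J$ uniformly from $[K]$ and plays the set $S$ formed by $Z_t$ and $J$ draws. If item $i$ was drawn $N_i$ times, its weight is divided by $1-\eta\hat g_t(i)$, where
\[
\hat g_t(i)=\frac{K\rho^{K-J}}{\gamma}f_t(S)\Big(\frac{N_i}{Jp_t(i)}-1\Big),\qquad \eta=\frac{\gamma\kappa}{2nKL}.
\]
In other rounds $\hat g_t=0$. Let $F_t^j$ be the expected value under $f_t$ of $Z_t$ together with $j$ draws.

\begin{proposition}\label{prop:basic}
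W.h.p., for every $|A|\le k$ and with sums over any initial segment of rounds,
\[
\sum_t\big(f_t(A)-F_t^K\big)\le\rho^K\sum_t\big(f_t(A)-F_t^0\big)
+\kappa\sum_t\Big(4F_t^K+\frac2n\sum_if_t(\{i\})\Big)+\frac{6nKL^2}{\gamma\kappa}.
\]
\end{proposition}

With $K=k$, $Z_t=\emptyset$ and $\kappa=\gamma$ tuned, this gives regret $\tilde O((nk)^{1/3}T^{2/3})$. We now describe a better learner, \texttt{Scout}.

\subsection{Clock, Copies and Slots}

Set $\gamma=\sqrt{nk/T}$, $V=L^{70}\sqrt{nkT}$ and $\nu=n^{-1/7}$. We assume $V\le T\le nk^5$ and $k\ge L^{16}$. The other cases are easy and are treated in the proof.

\paragraph{Clock.} Each round is a \emph{clock round} with probability $2\gamma$. Half of this probability is used for the tests of one instance of \texttt{Basic}, with $K=k$, $Z_t=\emptyset$ and $\kappa=1/100$. The other half is used to play its proposal and estimate its cumulative value by importance weighting. When the estimate reaches $V/2$, the current \emph{tick} ends and the instance restarts. Ticks are cut into \emph{blocks} of $\lfloor V/k\rfloor$ rounds, the last one possibly shorter.

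Let $a_t$ be the number of rounds since the current tick began, and put
\[
\gamma_t=\gamma(1+a_t/V),\qquad r_t=L^{20}\gamma_t,\qquad
\bar f_t=(1-r_t)f_t\,\I\{t\text{ is not a clock round}\}.
\]
All other components work with $\bar f_t$. Independently of everything else, a round is reserved for their tests with probability $r_t$. This probability is divided among them at the rates given below, and any remainder is unused. A test that falls on a clock round is not played and returns $0$. The \emph{value} of a proposal in a block is the sum of its expected $\bar f_t$-payoffs over the block, divided by $V$.

\paragraph{Copies.} For each power of two $q\le T/V$, a \emph{copy} of scale $q$ starts after $0,q,2q,\dots$ ticks and lasts $B=10L^2q$ ticks. Each copy makes a proposal in every round. A \emph{master} chooses among these proposals and that of the clock. Its choice is played in all rounds that are neither reserved nor clock rounds.

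\paragraph{Slots.} A copy fills $k$ slots, grouped into \emph{phases}. While the number $\ell$ of unassigned slots is at least $L^{15}$, the next $K=\lfloor\ell/L^{15}\rfloor$ slots form a phase. There are at most $L^{16}$ phases. The remaining slots are filled on top of them by \texttt{Basic}, with test rate $\gamma$ and $\kappa=1/(kL)$.

Fix a phase and number its slots $1,\dots,K$. Let $c_j\in[1/e,1]$ be $\rho$ raised to the number of slots of the copy that follow slot $j$. Slot $1$ is a \emph{probe slot}. Every other slot is a probe slot or a \emph{seat slot} according to a fair coin.

For this phase, each item $i$ draws a \emph{precision} $\sigma_i$, with
\[
\Pr(\sigma_i=\sigma)=\frac1L\min\Big\{1,\frac{\sigma}{\sigma_+}\Big\}
\quad(\sigma=1,2,4,\dots,2^{L-1}),\qquad \sigma_+=\frac{Kq}{L^{45}k},
\]
and sets
\[
w_i=\frac{KL^4}{V\gamma\sigma_i}\Big(1+\frac B{\sigma_i}\Big).
\]
With the remaining probability the item is \emph{off}: then $w_i=0$ and it is never monitored. All items are turned off if $\sum_iw_i\sigma_i>L^{-18}$.

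A pair $(b,j)$ of a block and a slot is a \emph{cell}. The rules in Section~\ref{sec:rules} choose a vector $y_{b,j}$ with $y_{b,j}(i)\in\{0,w_i\}$, and a distribution $p_{t,j}$ on items for each round $t\in b$. Put $\bar y=y_{b,j}+w\I\{j=1\}$. A slot can be sampled in two ways:
\begin{itemize}
\item \emph{Closed:} draw one item from $\bar y+(1-\|\bar y\|)p_{t,j}$.
\item \emph{Open:} include each $i$ independently, as a \emph{probe}, with probability $1-e^{-\bar y(i)}$. Independently, with probability $1-\|\bar y\|$, add one item from $p_{t,j}$.
\end{itemize}
Slots are sampled independently, and the copy's proposal uses closed slots. For $j\ge2$, the \emph{base} $Z_{t,j}$ consists of the earlier phases, closed, and the slots before $j$ in this phase, open. The base $Z_{t,1}$ consists of the earlier phases and probes of intensity $w$. Thus $i$ occurs as a probe in $Z_{t,j}$ with probability $1-e^{-x_{b,j}(i)}$, where $x_{b,j}=w+\sum_{j'<j}y_{b,j'}$.

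\subsection{Marginal Gain Estimates}

The marginal gain of an item in a cell is
\[
m_{b,j}(i)=\frac1V\sum_{t\in b}\E\big[\bar f_t(Z_{t,j}\cup\{i\})-\bar f_t(Z_{t,j})\big],
\]
where the expectation is over the draw of the base only. We estimate it in two ways. In both, the payoff is first rounded at random to $Y\in\{-1,2\}$ without changing its mean.

\paragraph{Direct tests} have rate $\gamma/k$ per slot. They use a list of $\lceil n^{2/3}\rceil$ positions, which holds $Z_{t,j}$ and the sets $Z_{t,j}\cup\{i\}$ for some \emph{listed} items; longer lists are truncated. A test plays a uniformly random position, if it is occupied. Importance weighting gives estimates $\hat m_{b,j}(i)$ for the listed items. By \emph{Hedge} we mean exponential weights on the importance-weighted payoffs, with learning rate $n^{-5/6}$, restarted in each block. The master is such a Hedge over its proposals, with its own direct tests of rate $\gamma$.

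\paragraph{Shared tests} have rate $\gamma_t/K$ per slot. They play $Z_{t,j}$ and, for every item that is not off, add
\[
\frac{K}{V\gamma_t}\,Y\Big(\frac{\I\{i\text{ is a probe}\}}{1-e^{-x_{b,j}(i)}}-1\Big)
\]
to an estimate $\tilde m_{b,j}(i)$. One shared test therefore informs about many items. At most $L^3$ copies are alive at a time, so all test rates together stay below $r_t$.

Each cell will have a \emph{price} $\theta_{b,j}$. The \emph{excess} of an item is $e_{b,j}(i)=c_j(m_{b,j}(i)-\theta_{b,j})$, and $\hat e$, $\tilde e$ are defined likewise. For a fixed item, $e(Q)$ denotes the sum over a set $Q$ of cells.

A \emph{rectangle} $Q$ is an interval of blocks times an interval of slots of the phase. Its \emph{corner} consists of its last block and last slot. Its size is $|Q|=\len(Q)+\wid(Q)$, where
\[
\len(Q)=\frac1{BL}\sum_{t\text{ in its blocks}}\frac1{V+a_t},\qquad
\wid(Q)=\sum_{j\text{ among its slots}}\frac1j .
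\]
The whole copy has length at most $1$. A cell $(b,j)$ is \emph{sound} for $i$ if $x_{b',j'}(i)\ge w_ij'/L$ for all $b'\le b$ and $j'\le j$.

\subsection{The Rules and Their Guarantee}\label{sec:rules}

For each phase, an item \emph{participates} with probability $1/2$ and draws $\Lambda_i$ uniformly from $\{2,4,\dots,2^L\}$. For each slot, it tosses a fair coin and holds a \emph{ticket} with probability $L^{-8}$. Cell $(b,j)$ is handled as follows.
\begin{enumerate}
\item \emph{Probing.} In a probe slot, set $y_{b,j}(i)=w_i$ if $b$ is the copy's first block, or if $(b-1,j)$ is sound for $i$ and all rectangles with that corner satisfy $\tilde e(Q)\ge-L^5\sigma_i|Q|$. In all other cases $y_{b,j}(i)=0$.
\item \emph{Monitoring.} Item $i$ is \emph{monitored} if $\tilde e(Q)>\sigma_i|Q|$ for some rectangle with a sound corner $(b',j')$, where $b'<b$ and $j'\le j$. List a fresh uniform sample of $\lceil\sqrt n\rceil$ items, followed by the monitored items.
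\item \emph{Pricing.} The \emph{setters} are the sampled items, the claimants (see rule 4) of earlier slots of the phase, and the claimants of slot $j$ whose coin shows heads. After the block, $\theta_{b,j}$ is $2\nu$ plus the largest $\hat m_{b,j}$ of a setter.
\item \emph{Claiming.} After the block, each monitored participating item becomes a \emph{claimant} of slot $j$, permanently, with probability $\min\{1,\hat e_{b,j}(i)^+/\Lambda_i\}$. In all later blocks, $\hat e^+$ is added to its \emph{earnings} in this slot and $\hat e^-$ to its \emph{debts}.
\item \emph{Choosing.} At the start of a block in a seat slot, consider the slot's claimants that hold a ticket and satisfy $\text{debts}+2/k\le L^6\cdot\text{earnings}$. The one with the highest earnings is \emph{seated}, and $p_{t,j}$ is the point mass on it. If nobody is seated, $p_{t,j}$ is given by Hedge over the setters and the slot's claimants.
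\end{enumerate}
Rule 1 limits the cost of probing. A seat keeps an item in the portfolio even in blocks where its excess is negative, and the resulting loss is paid from earnings.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ and a learner with running time polynomial in $n$ and $T$ such that, for all $n\ge k^C$, all $T$, and every sequence of monotone submodular $f_t:2^{[n]}\to[0,1]$ with $f_t(\emptyset)=0$,
\[
\mathcal R_T=\tilde O\big(\sqrt{nkT}\big).
\]
\end{theorem}

\begin{remark}
Adding dummy items gives $\tilde O(\sqrt{(n+k^C)kT})$ for all $n$. Neither $C$ nor the logarithmic factors have been optimized, and \texttt{Scout} is not meant for practical use.
\end{remark}

\section{Lower Bound on the Regret}\label{sec:lower}

Lower bounds for ordinary regret do not carry over directly, since a learner may earn more than the benchmark $\alpha\sum_tf_t(A)$. We hide the optimal set inside a larger set of decoys. Finding decoys brings only a small gain, and it requires playing sets well below the allowed size.

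\begin{theorem}\label{thm:lower}
Let $n\ge k^4$ be sufficiently large. For every learner and every $T$, there is a sequence of payoffs as in Theorem~\ref{thm:upper} with
\[
\mathcal R_T=\tilde\Omega\big(\min\{T,\sqrt{nkT},nk^2\}\big).
\]
Hence the minimax regret is $\tilde\Theta(\sqrt{nkT})$ for $n\ge k^C$ and $nk\le T\le nk^3$.
\end{theorem}

\begin{remark}
The lower bound concerns the general class of payoffs. We do not claim it for sum-max functions.
\end{remark}

\section{Related Work}\label{sec:related}

After \cite{SG}, regret of order $T^{2/3}$ was obtained by a general offline-to-online reduction \cite{Nia}, under matroid constraints \cite{Wan,WZ}, and for stochastic payoffs \cite{Nie,Fou}. The $\sqrt T$ results \cite{PRVC,NT} are the closest to ours. Tajdini et al.\ \cite{TJJ} prove $T^{2/3}$ lower bounds against a greedy benchmark. That benchmark is more demanding than the one used here, so there is no conflict with Theorem~\ref{thm:upper}.

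Several of our ingredients are borrowed. One learner per greedy slot is the scheme of \cite{SG}. \texttt{Basic} combines the sampling and estimator of \cite{PRVC}, which extend Exp3 \cite{ACFS}, with weights from non-oblivious local search \cite{FW,Wan}. Comparing runs with and without one item comes from the analysis of randomized core-sets \cite{MZ,BENW}. Spreading effort over all precisions resembles Hyperband \cite{Li}. Our rules for a cell use only earlier blocks and slots that are not later, a partial order of the kind studied in \cite{GS}. The argument for item (e) in Section~\ref{app:prelim} follows robust sampling \cite{BY}. The lower bound builds on the hard function of Nemhauser and Wolsey \cite{NW}.

\section{Conclusion and Future Work}\label{sec:conclusion}

For large sets of arms, portfolios with arbitrary monotone submodular payoffs can be learned with regret $\tilde O(\sqrt{nkT})$ from the joint payoff alone, and this is optimal for $nk\le T\le nk^3$. Our bounds do not match for longer horizons, and we do not know whether the condition $n\ge k^C$ is needed. It would also be useful to replace the bound on the number of runs by a budget on the sum of their resource limits.

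\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section*{List of Symbols}
\begin{tabular}{l|l}
$V$, $\nu$ & unit of value; accuracy of direct tests\\
$q$, $B$, $K$ & scale of a copy; its number of ticks; number of slots in a phase\\
$\sigma_i$, $w_i$ & precision and probe intensity of item $i$\\
$m$, $\theta$, $e$ & marginal gain, price and excess in a cell\\
$\mu(I)$ & value of the optimal set $A$ on a set $I$ of blocks\\
$X_s$, $H_s$ & total excess and largest regional excess of an item up to window $s$\\
$G_s$ & earnings of all claimants of a phase up to window $s$
\end{tabular}

\section{Proof of Proposition \ref{prop:basic}: Guarantee of \texttt{Basic}}

By monotonicity we may assume $|A|=k$. Fix a round and drop its index. Let $F^j(i)$ be the expected value of $Z$ together with $j-1$ draws and the item $i$. Then $\E[f(S)N_i\mid J]=Jp(i)F^J(i)$ in a test, so $\hat g$ has conditional mean
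\[
g(i)=\sum_{j=1}^K\rho^{K-j}\big(F^j(i)-F^j\big).
\]
We have $\langle p,g\rangle=0$, and $g(i)\ge-F^K$ because $F^j(i)\ge F^{j-1}$. Submodularity gives $\frac1k\sum_{i\in A}F^j(i)\ge\rho F^{j-1}+f(A)/k$. Summing over $j$,
\begin{equation}\label{eq:adv}
\frac1k\sum_{i\in A}g(i)\ge\big(f(A)-F^K\big)-\rho^K\big(f(A)-F^0\big).
\end{equation}
Given $J$, expanding $N_i^2$ over pairs of draws gives
\[
\E\Big[f(S)\sum_ip(i)\Big(\frac{N_i}{Jp(i)}-1\Big)^2\Big]
=\frac1J\sum_iF^J(i)+\frac{J-1}JF^{J-1}-F^J\le\frac nJ(F^K+\phi),
\]
where $\phi=\frac1n\sum_if(\{i\})$. Hence $\E\langle p,\hat g^2\rangle\le nKL(F^K+\phi)/\gamma$.

Let $W_t$ be the total weight and $p'\le2p$ the normalized weights. Then $\langle p',g\rangle\le2\kappa F^K$. Since $|\eta\hat g|\le1/2$ and $1/(1-z)\le1+z+2z^2$ for $z\le1/2$,
\[
\E[W_{t+1}/W_t\mid\text{past}]\le\exp\big(\eta\kappa(4F_t^K+2\phi_t)\big).
\]
Moreover, $M_i=\prod_t(1-\eta\hat g_t(i))e^{\eta g_t(i)}$ is a nonnegative supermartingale, and $\exp(\eta\sum_tg_t(i))$ equals $M_i$ times the weight of $i$. Apply the maximal inequality for nonnegative supermartingales to $\sum_iM_i$ and to the compensated total weight. W.h.p., for all $i$ and all initial segments,
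\[
\eta\sum_tg_t(i)\le3L+\eta\kappa\sum_t(4F_t^K+2\phi_t).
\]
Average over $i\in A$ and use \eqref{eq:adv}. \qed

\section{Proof of Theorem \ref{thm:upper}: Regret Bound of \texttt{Scout}}

\subsection{Preliminaries}\label{app:prelim}

We may assume that $n$ is large, by adding dummy items. If $V>T$, the bound is trivial. If $T>nk^5$ or $k<L^{16}$, run \texttt{Basic} alone with $K=k$, $Z_t=\emptyset$ and $\gamma=\kappa=1/(100k)$. Since
\begin{equation}\label{eq:margin}
1-\rho^k\ge\alpha+\frac1{7k},
\end{equation}
Proposition~\ref{prop:basic} gives regret $O(\min\{T,nk^3L^2\})$, which suffices in both cases.

Otherwise run \texttt{Scout}. Write $\poly$ for $(kL)^{O(1)}$, with exponents independent of $C$. Call a quantity \emph{negligible} if it is at most $n^{-1/7}\poly$. For large $C$, negligible errors are smaller than every margin used below, and we omit them. There are $\poly$ many cells. All quantities whose expectations we take are $n^{O(1)}$, so events of probability $e^{-\Omega(L)}$ can be ignored.

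Fix an optimal $A$ with $|A|=k$. We use Freedman's inequality \cite{Fre}: a martingale with increments at most $a$ in absolute value and total conditional variance at most $v$ deviates by $z$ with probability at most $2\exp(-z^2/(2v+2az/3))$.

\paragraph{The clock.} W.h.p.\ its estimates are accurate to $o(V)$, and there are at most $3\gamma T=o(V)$ clock rounds. By Proposition~\ref{prop:basic}, every fixed set of size at most $k$ then collects at most $V$ in each tick. Since $r_t=o(1)$, the clock's proposal has value at least $1/3$ in each complete tick. Also
\[
\sum_tr_tf_t(A)\le L^{20}\gamma\Big(T+\sum_{\text{ticks}}\frac{\text{number of rounds}}V\cdot V\Big)=o(V).
\]
So replacing $f_t$ by $\bar f_t$ costs the benchmark $o(V)$, and the learner's expected payoff is at least $V$ times the master's expected value.

We condition on such an outcome of the clock. From now on the ticks, the blocks and the functions $\bar f_t$ are fixed. Let $\mu(I)$ be the value of $A$ on a set $I$ of blocks. Each tick has $\mu\le1$.

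\paragraph{Dependence.} We analyze the version of the learner that also evaluates test sets with more than $k$ items. The actual learner gives up at such a set, which by (c) below w.h.p.\ never happens. Since the payoffs are fixed, the rules have the following property.
\begin{itemize}
\item[(D)] The marginal gains, prices, monitoring, claims, earnings and debts of a slot do not depend on later slots, nor on the slot's own type and tickets. Its marginal gains do not depend on its own samples and coins either.
\end{itemize}
Call an item \emph{exceptional} in a phase if it has positive excess in some cell of that phase. The following statements hold w.h.p.\ in all phases.
\begin{itemize}
\item[(a)] \emph{Direct estimates are accurate to $\nu$, and in each block every Hedge is within $\nu$ of its best entry.} The importance-weighted payoffs and their second moments are at most $n^{2/3}\poly$, and $T\le n\,\poly$. Freedman's inequality and the standard second-order bound for exponential weights give errors $n^{5/6}\poly$, while $V\ge n$. It follows that setters have $e\le0$, that prices are nonnegative, and that $|e|,|\hat e|\le2/k$ in each cell.
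\item[(b)] \emph{$|\tilde e(Q)-e(Q)|\le\sigma_i|Q|$ whenever the corner of $Q$ is sound.} Sum the errors of the shared estimates over those cells of $Q$ with $x_{b,j}(i)\ge w_ij/L$. This is a martingale in $t$. Its increments are $O(\sigma_i\wid(Q)/L^3)$, and its variance is at most
\[
\sum_{t,j}\frac{K}{V^2\gamma_t}\cdot\frac{8L}{w_ij}\le\frac{8\sigma_i^2}{L^2}\len(Q)\wid(Q).
\]
Apply Freedman's inequality.
\item[(c)] \emph{$\|w\|\le\sum_iw_i\sigma_i\le L^{-18}/2$; for $j>L$ at least $j/3$ of the slots before $j$ are probe slots; and all test sets have at most $k$ items.} The sum has mean at most $nKL^4(1+B/\sigma_+)/(V\gamma)\le11L^{-19}$ and terms at most $\poly/n$. A phase starts with at least $L^{15}K$ free slots. All three statements follow from Chernoff bounds.
\item[(d)] \emph{At most $\sqrt n\,\poly$ items are exceptional, and no list is truncated.} By (D), at most $L\sqrt n$ items have a larger marginal gain than all sampled items of a cell. By (b), only exceptional items are monitored.
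\item[(e)] \emph{In each cell, at most $L$ claimants of the slot have $\hat e>0$.} Fix all randomness except this slot's coins, which fixes $m_{b,j}$. A coin is first used when its item becomes a claimant. So for each of the $n$ values of $m_{b,j}$, the first $L$ claimants at or above that value all have tails with probability at most $2^{-L}$. By (a), a claimant with $\hat e>0$ has a larger marginal gain than every setter, and (e) follows.
\end{itemize}

\paragraph{Windows.} Until Section~\ref{app:final}, fix a copy whose $B$ ticks are complete and have total mass $\mu>B/3$. Merge consecutive groups of $q$ ticks into \emph{windows} of mass between $q$ and $2q$, and keep the first $L^2$ windows. Let $I_s$ be the union of the first $s$ windows, and put $\lambda_s=e^{-s/L}$.

\subsection{Regions of Cells}

Fix a phase and an item that is not off. A \emph{down-set} has the form $\{(b,j):b\le g(j)\}$ with $g$ nonincreasing. The \emph{variation} of $g$ is the sum over $j$ of the length of the blocks between $g(j)$ and $g(j+1)$. A \emph{regular region} has the form $\{(b,j):g_1(j)<b\le g_2(j)\}$, where $g_1\le g_2$ both have variation at most $L$.

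Let $X_s$ be the item's total excess in the phase during $I_s$. Let $H_s\ge X_s^+$ be its largest excess on a regular region within $I_s$. (These definitions also apply to items that are off.) The complement of such a region $\mathcal Q$ consists of two regular regions, so
\begin{equation}\label{eq:osc}
|e(\mathcal Q)|\le2H_s+X_s^-.
\end{equation}

\begin{lemma}\label{lem:geometry}
Under (a)--(c), the following hold.
\begin{enumerate}
\item[(i)] If the item is not exceptional, then $\sum_{b,j}y_{b,j}(i)\,e_{b,j}(i)^-=O(L^6w_i\sigma_i)$.
\item[(ii)] If $L^5\sigma_i>8(2H_s+X_s^-)$, then all cells in $I_s$ are sound.
\item[(iii)] If all cells in $I_s$ are sound, then the unmonitored part of any regular region within $I_s$ has excess $O(L^{3/2}\sigma_i)$ at most.
\end{enumerate}
\end{lemma}

\begin{proof}
Halve the set of slots recursively, which gives a tree of depth $O(\sqrt L)$. Given a region and a node $U$, let $J_U$ be the interval of blocks $b$ such that $\{b\}\times U$ lies in the region. The sets $(J_U\setminus J_{\mathrm{parent}(U)})\times U$ partition the region, and each consists of at most two rectangles. A block in $J_U\setminus J_{\mathrm{parent}(U)}$ is crossed by $g_1$ or $g_2$ within the parent. Hence the lengths at one depth sum to $O(1+v)$ if both variations are at most $v$. The widths at one depth sum to $O(\sqrt L)$.

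(i) Take the smallest down-set containing $(b-1,j)$ for every cell with $y_{b,j}(i)>0$. It misses at most one such cell per slot. Each nonempty piece of its partition can be extended, within the parent's slots and over the same blocks, to a rectangle whose corner is one of these cells $(b-1,j)$. By rule 1 and (b), this rectangle has $-e(Q)\le2L^5\sigma_i|Q|$. The sizes of these rectangles sum to $O(L)$. Since $e\le0$ in every cell, (i) follows.

(ii) Otherwise let $b$ be the first block with $x_{b,j}(i)<w_ij/L$ for some $j$. Then $j>L$, and by (c) at least $j/4$ probe slots $j'<j$ refused to probe. All earlier blocks are sound. So each refusal comes from a rectangle with corner $(b-1,j')$ and $e(Q)\le-L^5\sigma_i|Q|/2$.

Repeatedly select the rectangle of the highest refusing slot that is not yet covered. The selected rectangles use disjoint slots, and their widths eventually sum to at least $1/4$. Stop once their sizes sum to $1/4$ or more. Their union is a regular region with excess at most $-L^5\sigma_i/8$, contradicting \eqref{eq:osc}.

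(iii) The unmonitored cells form a down-set. Remove its last cell in each slot, which changes the excess by at most $2$. By rule 2 and (b), each rectangle in the remainder has $e(Q)\le2\sigma_i|Q|$. Its intersection with a regular region has variations at most $L+1$, so its partition has total size $O(L^{3/2})$.
\end{proof}

\subsection{The Blind Run}

Fix a phase and $i\in A$. The \emph{blind run} uses the same random choices as the real run, except that in this phase $i$ never claims and is deleted from all samples. It still probes and can be monitored. From now on, $X_s$ and $H_s$ refer to the blind run. Let $G_s$ and $G_s^\circ$ be the total earnings in the phase during $I_s$ in the real and the blind run. The item is sampled with negligible probability, and we ignore that event.

In the real run, define $e'(i)=0$ in the cells where $i$ is a setter, and $e'(i)=e(i)$ elsewhere. By (a), $e'\ge e$.

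\begin{lemma}\label{lem:blind}
\begin{enumerate}
\item[(i)] The cells where $i$ is not a setter form a down-set. On it, the two runs have the same marginal gains, prices, monitoring and earnings of other items. Consequently $|e'(Q)|\le2H_s+X_s^-$ for rectangles within $I_s$, and
\[
\E\,e'(I_s)\le\E\big[H_s-X_s^-/2\big],\qquad \E G_s^\circ\le2\,\E G_s .
\]
\item[(ii)] After a negligible change of the values $X_s$ and $H_s$, the joint law of $\sigma_i$ and $(X_s,H_s,G_s^\circ)_s$ is within negligible total variation of a product law.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A claim in slot $j$ makes $i$ a setter in all later slots of the phase for all later blocks. In slot $j$ itself, it either makes $i$ a setter or affects only $p_{t,j}$. The agreement follows by induction over the cells, and the bound on $e'(Q)$ follows from \eqref{eq:osc}. Always $e'(I_s)\le H_s$. With probability $1/2$, independently of the blind run, $i$ does not participate. Then the runs coincide, so $e'(I_s)=X_s\le H_s-X_s^-$ and $G_s=G_s^\circ$.

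(ii) Condition on the precisions of the other items. Record the blind run up to this phase in a transcript. It contains the samples, the slot types, the random choices of the other items, and the tests with their answers. For shared tests it also records which other items were probes. It omits the sets actually played, and a direct test of $i$ in this phase is recorded as an empty position. Stop the transcript if a list is about to overflow, which w.h.p.\ never happens.

The transcript determines all prices, all $p_{t,j}$, the probes of the other items, and $G_s^\circ$. It determines $e(i)$ up to $O(Kw_i)\le\poly/n$.

Compare it with the transcript when $i$ is off. Given the past, only the answers have different conditional laws. These are two-point laws with probabilities in $[1/3,2/3]$ that differ by $O(Kw_i)$. So each answer has Hellinger affinity at least $1-\poly/n^2$. Lower bounds on conditional affinities multiply, and there are at most $T\le n\,\poly$ answers. Hence, for every value of $\sigma_i$, the total variation distance is at most $\poly/\sqrt n$.
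\end{proof}

\subsection{Excess Leads to Earnings or a Seat}

Keep the phase and $i\in A$ fixed. Let $g_s$ be the earnings of $i$ in the phase during $I_s$ in the real run. Let $\mathcal S_s$ be the event that $i$ is seated in this phase throughout window $s$. Put $\chi=L^{-28}q/k$ and
\[
\Xi=\sum_s\lambda_s\Big(2H_s-\frac{X_s^-}4-\frac{G_s^\circ}{L^2}\Big),\qquad
\Pi=\sum_s\lambda_s\Big(\frac{k\,g_s}{L^2}+\frac{Kq}{L^{30}k}\I\{\mathcal S_s\}\Big).
\]

\begin{lemma}\label{lem:key}
$\E\,\Xi\le2L^6(1+\chi)+\E\,\Pi$.
\end{lemma}

\begin{proof}
Suppose $\Xi>L^6(1+\chi)$. Let $s^*$ maximize $\lambda_sH_s$, and write $H=H_{s^*}$. Then
\begin{equation}\label{eq:xi}
\Xi\le2L^2\lambda_{s^*}H .
\end{equation}
So $H\ge L^4(1+\chi)/2$, and $s^*\le L^2/2$ because $H\le\poly$. For $s^*\le s\le s^*+L$, maximality and $\Xi>0$ give
\begin{equation}\label{eq:scales}
H_s=O(H),\qquad X_s^-=O(L^2H),\qquad G_s^\circ=O(L^4H).
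\end{equation}
Say that the precision \emph{fits} if $H/(2L^2)<\sigma_i\le H/L^2$. Assume this in Steps 1--3.

\emph{Step 1: a stable window.} By Lemma~\ref{lem:geometry}(ii), all cells up to window $s^*+L$ are sound. Let $P(s)$ and $N(s)$ be the sums of $\hat e(i)^+$ and $\hat e(i)^-$ over the monitored cells of the blind run in $I_s$. Lemma~\ref{lem:geometry}(iii), applied to the region that attains $H$, gives $P(s^*)\ge H/2$. Since $P(s)\le\poly$, some $s\in(s^*,s^*+L]$ has $P(s)\le2P(s-1)$. Fix this $s$ and write $P=P(s-1)$. The unmonitored cells form a regular region, so $N(s)\le P(s)+X_s^-+H_s$. With \eqref{eq:scales},
\begin{equation}\label{eq:stable}
N(s)+G_s^\circ=O(L^4P).
\end{equation}

\emph{Step 2: usable slots.} Let $P_j$, $N_j$ and $E_j$ be the contributions of slot $j$ to $P$, $N(s)$ and $G_s^\circ$. Call the slot \emph{good} if $N_j+E_j\le L^5P_j$. By \eqref{eq:stable}, good slots carry mass $(1-o(1))P$. Call a slot \emph{free} if it is a seat slot and no other claimant that earns at least $P_j/2$ there during $I_s$ holds a ticket.

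A good slot with $P_j>0$ has at most $2L^5$ such claimants. Fix all randomness except types and tickets, and reveal these slot by slot. By (D), $P_j$, $N_j$ and all earnings in slot $j$ are known before its turn. A good slot $j\ge2$ is then free with conditional probability at least $1/3$.

Let $\zeta_j=P_j/\chi$ if $j\ge2$ is good and $P_j\le\chi$, and $\zeta_j=0$ otherwise. Then $\exp(\sum_j\zeta_j(1/6-\I\{j\text{ free}\}))$ is a supermartingale. This holds for each fixed $s$ without any conditioning, so a union bound covers the $s$ chosen in Step 1. Thus w.h.p.
\[
\sum_{j\text{ free}}\zeta_j\ge\frac16\sum_j\zeta_j-L .
\]
Call a slot \emph{usable} if it is good, has $P_j\ge P/(16K)$, and is free or has $P_j>\chi$. Since $L\chi=o(P)$, usable slots carry mass at least $P/16$.

\emph{Step 3: one claim.} Realize rule 4 with independent uniform variables, one per cell. The blind run does not depend on the variables of $i$, nor on its participation, $\Lambda_i$, coins and tickets. Condition on the blind run. With probability $1/(2L)$, the item participates and $2P(s)\le\Lambda_i<4P(s)$. In that case, a given monitored cell is the only cell of the blind run in $I_s$ that triggers a claim with probability at least $\hat e^+/(2\Lambda_i)$.

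In each usable slot, take the earliest monitored cells whose mass $\sum\hat e^+$ is at most $P_j/2$. They carry at least $P_j/4$, because one cell carries at most $2/k$. Hence, with probability $\Omega(L^{-9})$, the only trigger is in such a cell, the coin of $i$ in that slot $j$ shows tails, and $i$ holds the ticket.

On this event, Lemma~\ref{lem:blind}(i) shows that slot $j$ has the same data in both runs. So $i$ earns at least $P_j/2\ge H/(64K)$ before window $s$, and its debts in $I_s$ are at most $L^5P_j$. If the slot is free, rule 5 seats $i$ throughout window $s$. Otherwise $P_j>\chi$, and $kg_s/L^2\ge L^{-30}q/2$. Using $k/K\ge L^{15}$, in both cases
\[
\Pi=\Omega\big(\lambda_{s^*}\max\{L^{13}H,\ L^{15}\sigma_+\}\big).
\]

\emph{Step 4: averaging over the precision.} Steps 1--3 bound $\E\,\Pi$ from below by the expectation of
\[
\I\{\Xi>L^6(1+\chi),\ \sigma_i\text{ fits}\}\cdot
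\Omega\big(\lambda_{s^*}\max\{L^4H,\ L^6\sigma_+\}\big).
\]
This is at most $\poly$ and is a function of the variables in Lemma~\ref{lem:blind}(ii). So we may treat $\sigma_i$ as independent of the others. It fits with probability at least $L^{-1}\min\{1,H/(2L^2\sigma_+)\}$. Averaging over $\sigma_i$ gives $\Omega(L^3\lambda_{s^*}H)$ on the event $\Xi>L^6(1+\chi)$. By \eqref{eq:xi}, this exceeds $\Xi$.
\end{proof}

\subsection{Regret of One Copy}

Now number the slots of all phases consecutively as $1,\dots,k'$, so that $c_j=\rho^{k-j}$. Let $\Gamma^Z_{b,j}$ be $\mu(b)$ minus the value of the base of slot $j$. Let $\Gamma_{b,j}$ be the same gap after slot $j$ has been added in open form, with the phase closed if $j$ is its last slot. Put $\Gamma_{b,0}=\mu(b)$. Closing a slot cannot decrease the value, by subadditivity of marginal gains. Thus $\Gamma_{b,j}\le\Gamma^Z_{b,j}\le\Gamma_{b,j-1}$. We write $\Gamma_j(I)=\sum_{b\in I}\Gamma_{b,j}$.

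\begin{lemma}\label{lem:copy}
For some $s\le L^2$,
\[
\E\,c_{k'}\Gamma_{k'}(I_s)\le\Big(\rho^k+\frac1{kL}\Big)\mu(I_s)+L^{23}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the greedy recursion.} Let $m'$ be the marginal gains after slot $j$ has been added in open form. The derivative of the value in the probe intensity of an item is that item's marginal gain, which only decreases as items are added. So the probes $y_{b,j}$ add at least $\langle y_{b,j},m'\rangle$. By (a), Hedge obtains the largest marginal gain of a setter or claimant. Together with (e), this gives
\begin{equation}\label{eq:step}
c_j\Gamma_{b,j}\le c_j(\Gamma^Z_{b,j}-\theta_{b,j})-\mathrm{gain}_{b,j}+\mathrm{loss}_{b,j}.
\end{equation}
Here the gain is $1/(2L)$ times the cell's total earnings in a probe slot, and zero in a seat slot. The loss is the sum of a negligible term and four nonnegative terms:
\begin{enumerate}
\item $\langle y_{b,j},e_{b,j}^-\rangle$;
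\item $\langle y_{b,j},m_{b,j}-m'\rangle$;
\item $\|w\|\theta_{b,j}$, if $j$ is the first slot of a phase;
\item $\hat e^-$ of the seated item, if there is one.
\end{enumerate}
Let $\bar e=\frac1k\sum_{i\in A}e'(i)$, and define the slack of a cell by
\begin{equation}\label{eq:identity}
c_j\Gamma_{b,j}-c_{j-1}\Gamma_{b,j-1}=\bar e-\mathrm{gain}+\mathrm{loss}-\mathrm{slack}.
\end{equation}
Submodularity gives $\Gamma^Z_{b,j}\le\sum_{i\in A}m_{b,j}(i)$. With \eqref{eq:step} and $c_{j-1}=\rho c_j$, we obtain
\begin{equation}\label{eq:slack}
\mathrm{slack}\ \ge\ \bar e-c_j\Big(\frac{\Gamma^Z_{b,j}}k-\theta_{b,j}\Big)\ \ge\ \frac1k\sum_{i\in A}\big(e'(i)-e(i)\big)\ \ge\ 0 .
\end{equation}
Write $\sum^*$ for the sum over phases of the average over $i\in A$, and put
\[
\Delta_s=\mathrm{slack}(I_s)+\mathrm{gain}(I_s)+{\textstyle\sum^*}(2H_s+X_s^-).
\]
By Lemma~\ref{lem:blind}(i), the last term bounds $|\bar e(Q)|$ for every product $Q$ of an interval of blocks in $I_s$ and an interval of slots.

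\emph{Step 2: seats are dominated by $\Delta_s$.} Suppose a fraction $a>0$ of $A$ is seated throughout window $s$ in a phase with $K$ slots. We claim that
\begin{equation}\label{eq:seats}
aKq/k\le36\Delta_s .
\end{equation}
We may assume $\Delta_s\le q/6$. Summing \eqref{eq:identity} over window $s$ shows that its final gap is at least $\rho^kq-\Delta_s\ge q/6$.

A phase with a seat slot has $K\ge2$, so at least $K$ of the slots up to $k'$ follow it. Let $\Theta$ be the sum of $c_j\theta_{b,j}$ over the next $K$ slots and window $s$. By \eqref{eq:slack}, $\Theta\ge Kq/(18k)-\Delta_s$.

Seat slots contain no probes, so each seated item is surely in the bases of these cells. Its marginal gain there is zero and its total excess is $-\Theta$. Writing $-e=(e'-e)-e'$ and using \eqref{eq:slack} gives $a\Theta\le\Delta_s$. This proves \eqref{eq:seats}.

\emph{Step 3: the losses.} By (d), the probes of exceptional items have negligible total intensity. By Lemma~\ref{lem:geometry}(i) and (c), the first loss term sums to at most $1$ per phase.

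Let $j$ be the first slot of a phase. The second term telescopes over the phase to at most $\langle w,m_{b,j}\rangle\le\|w\|\theta_{b,j}$. By \eqref{eq:slack}, $c_j\sum_{b\in I_s}\theta_{b,j}\le\mu(I_s)/k+\Delta_s$. So the second and third terms, over all phases, sum to at most $6L^{-2}(\mu(I_s)/k+\Delta_s)$.

By rule 5, a claimant loses at most $L^6$ times its earnings while seated. By (D), earnings in a slot are independent of its type and tickets. In each phase, the fourth term therefore has expectation at most $L^{-2}\E G_s$, while the gain has expectation at least $\E G_s/(4L)$.

\emph{Step 4: summation.} Let $D_s=c_{k'}\Gamma_{k'}(I_s)-\rho^k\mu(I_s)$. Sum \eqref{eq:identity} over $I_s$, add $\Delta_s/8$, and use Lemma~\ref{lem:blind}(i) and Step 3. This gives
\[
\E\Big[D_s+\frac{\Delta_s}{10}\Big]\le
{\textstyle\sum^*}\,\E\Big[2H_s-\frac{X_s^-}4-\frac{G_s}{8L}\Big]+L^{16}+\frac{6\mu(I_s)}{kL^2}.
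\]
Multiply by $\lambda_s$, sum over $s$, and apply Lemma~\ref{lem:key}. The terms $G_s^\circ/L^2$ and $kg_s/L^2$ are absorbed by $G_s/(8L)$, since $\E G_s^\circ\le2\E G_s$ and $\sum_{i\in A}g_s\le G_s$. By \eqref{eq:seats}, the seat terms sum to at most $36L^{-14}\Delta_s$ and are absorbed by $\Delta_s/10$. Finally, $q\le\mu(I_s)$ and $1\le\sum_s\lambda_s\le L$. Hence
\[
\sum_s\lambda_s\,\E\Big[D_s-\frac{\mu(I_s)}{kL}\Big]\le L^{23},
\]
and some $s$ has the required property.
\end{proof}

\subsection{Combining the Copies}\label{app:final}

Let $M(I)$ be the master's value on $I$. By (a), it is at least the value of any copy alive throughout $I$, and at least one third of the number of complete ticks in $I$. Take $I=I_s$ from Lemma~\ref{lem:copy} and apply Proposition~\ref{prop:basic} to the copy's last $k-k'$ slots. Every single item has value at most $1$ per tick, so
\[
\Big(1+\frac{10}{kL}\Big)\E M(I)\ge\Big(1-\rho^k-\frac1{kL}\Big)\mu(I)-L^{24}.
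\]
By \eqref{eq:margin},
\begin{equation}\label{eq:interval}
\E M(I)\ge\alpha\mu(I)-L^{24}.
\end{equation}
If the $B$ complete ticks of a copy have mass at most $B/3$, then \eqref{eq:interval} holds for all of them together, because the clock's proposal alone has that value.

Now cover the complete ticks from left to right. If $\ell\ge10L^2$ of them remain, let $q$ be the largest power of two with $10L^2q\le\ell$. Use the copy of scale $q$ that starts at the current position, and advance by its interval from \eqref{eq:interval}. The advance is a positive multiple of $q$, and the scales never increase, so the required copy always exists. Given the clock, these intervals are deterministic.

Each step covers at least a fraction $1/(20L^2)$ of the remaining ticks, so there are at most $L^3$ steps. At most $10L^2$ ticks stay uncovered, each of mass at most $1$. The regret is therefore $O(L^{27}V)=\tilde O(\sqrt{nkT})$. Every rule examines only polynomially many items and rectangles, which gives the running time. \qed

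\section{Proof of Theorem \ref{thm:lower}: Lower Bound}

It suffices to give a distribution over sequences. Appending zero payoffs shows that the minimax regret is nondecreasing in $T$.

If $k<L^2$, take $f_t(S)=\I\{i^*\in S\}$ for a uniformly random $i^*$. Within $n/(10k)$ rounds, the learner finds $i^*$ with probability at most $1/10$. This gives regret $\Omega(\min\{T,n/k\})$, which suffices.

Now let $k\ge L^2$. We show that the regret is $\Omega(\delta T)$ whenever
\[
L/k\le\delta\le1/100\qquad\text{and}\qquad T\le nk/(\delta^2L^4).
\]
The theorem follows by taking the largest admissible $\delta$, after shortening the horizon to $nk^3/L^6$ if necessary.

\paragraph{The payoffs.} For integers $a,b,d\ge0$, with $b_0=\lceil k/2\rceil$, define
\[
u_d(a)=\rho^{\min\{a,d\}}\Big(1-\frac{(a-d)^+}k\Big)^+,\qquad
v(b)=\max\Big\{\rho^b,\ 1.02\,\rho^{\max\{b,b_0\}}\Big(1+\frac{(b_0-b)^+}k\Big)\Big\}.
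\]
Since $1.02\,e^{-z}(1+z)<1$ for $z\ge1/4$, we have $v(b)=\rho^b$ for $b\le k/4$. For $b\ge b_0$ we have $v(b)=1.02\rho^b$. Both $u_d$ and $v$ are convex, nonincreasing, $1/k$-Lipschitz, and take values in $[0,1]$.

Let $D$ contain each item independently with probability $\pi=Lk/(\delta n)\le n^{-1/2}$. W.h.p.\ $|D|\ge\pi n/2$. Let $A$ be a uniformly random $k$-subset of $D$ (any $k$-set if $|D|<k$). With $d=\lfloor\delta k/2000\rfloor$ and $d'=\lfloor k/1000\rfloor$, put
\[
g_A(S)=1-u_d(|S\cap A|)\rho^{|S\setminus A|},\qquad
h_D(S)=1-u_{d'}(|S\cap D|)\,v(|S\setminus D|).
\]
Their marginal gains are products of nonnegative nonincreasing factors, so both are monotone submodular. Let
\[
f=(1-\delta)g_A+\delta h_D,\qquad f_t=\min\{\xi_t,1\}f,
\]
where the $\log(2\xi_t)$ are independent centered Gaussians of variance $1/L$. Then $\mathcal R_T$, averaged over this distribution, is at least $\E\min\{\xi_1,1\}\ge1/3$ times the expectation of $\sum_t(\alpha f(A)-f(S_t))$.

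\paragraph{The optimal set stays hidden.} Consider the \emph{ideal experiment} in which $g_A(S_t)$ is replaced by $1-\rho^{|S_t|}$ and $\xi_t$ is not truncated. There, $A$ is independent of the history given $D$. Each $|S_t\cap A|$ is then hypergeometric with mean at most $2\delta k/L$, while $d=\Omega(L)$. So w.h.p.\ $|S_t\cap A|\le d$ and $\xi_t\le1$ for all $t$, and the real and ideal experiments agree. We work in the ideal one.

Call a round \emph{informative} if $k/4<|S_t|<0.6k$, and a \emph{hit} if $|S_t\cap D|>d'$. We have $g_A(A)\ge1-d/k$ and $h_D(A)\ge0.999$. Also $1-\rho^k\le\alpha+1/k$, and without a hit $h_D(S_t)\le1-1.02\rho^k\le\alpha-0.007$. So the term $\alpha f(A)-f(S_t)$ is
\begin{equation}\label{eq:cases}
\ge-2\delta\ \text{ always},\qquad
\ge0.005\,\delta\ \text{ without a hit},\qquad
\ge0.15\ \text{ in an informative round}.
\end{equation}
In a round that is neither informative nor a hit, $h_D(S_t)=h_\emptyset(S_t)$.

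\paragraph{Hits need many informative rounds.} Let $N=\lceil L\delta T\rceil$. The \emph{auxiliary experiment} uses $h_D$ in the first $N$ informative rounds and $h_\emptyset$ in all others. It agrees with the ideal experiment until the first hit or informative round $N+1$. Let $\mathcal H$ be its history, and let $D_i$ indicate $i\in D$. Since the $D_i$ are independent, the mutual information satisfies
\[
I(D;\mathcal H)\le\sum_iI(D_i;\mathcal H\mid D_{-i}).
\]
Given $D_{-i}$, let $P_0$ and $P_1$ be the laws of $\mathcal H$ for $D_i=0$ and $D_i=1$. Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard bounds (see \cite{YB})
\[
\mathsf H^2(P,Q)\le\mathrm{KL}(P\|Q)\le\big(2+\log\|dP/dQ\|_\infty\big)\,\mathsf H^2(P,Q).
\]
Apply the upper bound to $P_0$ and $P_1$ against their mixture, and use convexity of $\mathsf H^2$. The information about $D_i$ is then $O(\pi\log n)\,\mathsf H^2(P_0,P_1)\le O(\pi\log n)\,\mathrm{KL}(P_0\|P_1)$.

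In an informative round $f(S_t)\ge0.2$. Changing $D_i$ thus shifts the logarithm of the observation by at most $5\delta/k$, and only if $i\in S_t$. Each such round contributes $O(L\delta^2/k^2)$ to the divergence, and at most $kN$ items are played in the first $N$ informative rounds. Conditioning on $D_i=0$ increases expectations by at most $1/(1-\pi)$. Therefore
\[
I(D;\mathcal H)=O\big(\pi\log n\cdot NL\delta^2/k\big)=O(k/\sqrt L).
\]
If $D$ and $\mathcal H$ were independent, a hit would have probability at most $T2^k\pi^{k/1000}\le e^{-k}$. By data processing, its probability in the auxiliary experiment is at most $(I(D;\mathcal H)+\log2)/k=o(1)$.

So with probability $1-o(1)$, the ideal experiment has no hit or has more than $N$ informative rounds. By \eqref{eq:cases}, the sum $\sum_t(\alpha f(A)-f(S_t))$ is at least $0.005\,\delta T$ in both cases, and it is always at least $-2\delta T$. Its expectation is $\Omega(\delta T)$. \qed

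\end{document}
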